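\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal G}
\newcommand{\KK}{\mathsf K}
\newcommand{\EE}{\mathsf E}
\newcommand{\Ob}{\overline\Omega}
\newcommand{\gm}{\mathbin{\#}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}

\begin{document}

\title{On the efficiency bound for covariation estimation with cross-dependent
noise in non-synchronous observation schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The pre-averaged Hayashi--Yoshida estimator studied by Christensen, Podolskij and
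Vetter tolerates noise that is $m$-dependent in tick time, also across assets. We
determine how far it can be improved in this model. For comparable deterministic
grids and non-degenerate Gaussian noise whose local precision converges, we derive
the local asymptotic minimax bound at every continuous positive definite volatility
path. We attain it with an explicit estimator that needs no bias correction. Its
stable central limit theorem also holds for non-Gaussian noise with four moments and
for bounded, uniformly elliptic c\`agl\`ad stochastic volatility. In contrast to the
case of independent noise, the bound depends on the order in which the assets trade.
In a simple model for two assets on equidistant grids, the bound is given at
irrational ratios of the trading frequencies by a continuous function with a corner
at every rational number. Estimators that average each asset separately, including
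the pre-averaged Hayashi--Yoshida estimator with any weight function, obey a second
bound, which can be larger by an arbitrary factor.
\end{abstract}

\section{Introduction}

High frequency prices are recorded with errors, and different assets trade at
different times. The usual description of such data starts from a $d$-dimensional
continuous It\^o semimartingale
\begin{equation}\label{X}
X_t=X_0+\int_0^t a_s\,ds+\int_0^t\sigma_s\,dW_s,\qquad \Sigma_s=\sigma_s\sigma_s^\top,
\end{equation}
whose $k$th coordinate is observed on its own grid,
\begin{equation}\label{Y}
Y^k_{t_i^k}=X^k_{t_i^k}+\varepsilon^k_{t_i^k},\qquad i=0,\dots,n_k,\quad k=1,\dots,d.
\end{equation}
The object of interest is $[X]=\int_0^1\Sigma_s\,ds$, and we write $n=\sum_k n_k$.

Christensen, Podolskij and Vetter \cite{CPV}, building on \cite{CKP}, first average
each asset locally and then combine the averages by the Hayashi--Yoshida rule. They
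prove a stable central limit theorem for the resulting estimator $HY^n$ at the rate
$n^{-1/4}$. In their main model the errors of two assets may be correlated at common
observation times. They point out that errors at nearby times should be allowed to
be correlated as well, and propose noise that is \emph{$m$-dependent in tick time}
\cite[Remarks 3.3 and 4.5]{CPV}. In the univariate parametric model with triangular
weights, their variance is $12.765\,\sigma^3\sqrt\Psi$, where $\Psi$ is the noise
variance, against the lower bound $8\sigma^3\sqrt\Psi$. They regard the gap as the
cost of robustness to such noise. The aim of this paper is to find the smallest
possible variance in their multivariate model.

The univariate bound is due to \cite{GJ} and \cite{R}. For non-synchronous data with
errors that are independent across assets, the semiparametric bound was found in
\cite{BHMR} and turned into a convolution theorem in \cite{H}. It is attained under
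stochastic volatility in \cite{AB}; see \cite{O} for parametric models. A central
message of this work is that non-synchronicity is asymptotically negligible: the
grids enter only through their local intensities. For synchronous data,
\cite[Remarks 2.4 and 2.5]{H} indicates extensions to correlated noise and, through
the long-run variance, to $m$-dependent noise. Central limit theorems for particular
estimators under correlated noise are given in \cite{CPV} and \cite{K}. We are not
aware of a sharp lower bound for noise that is dependent across non-synchronous grids.

In that situation the long-run covariance of the noise is the wrong quantity. Let
$\Ob(u)$ be the rescaled noise covariance of the asset-wise local means near time
$u$, and let $\Omega(u)\le\Ob(u)$ be that of the local generalized least squares
estimate of $X_u$. We assume that these limits exist, that the grids are
deterministic and comparable, and that the noise covariance is non-degenerate. Our
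results are the following.

\medskip\noindent
(i) For Gaussian noise and continuous deterministic $\Sigma>0$, the efficiency bound
for $\tr(A[X])$ is
\[
V(\Omega)=8\int_0^1\tr\big(A\Sigma_uA\,(\Sigma_u\gm\Omega(u))\big)\,du,
\]
where $\#$ is the matrix geometric mean. Estimators based on asset-wise means, and
$HY^n$ with any tuning, cannot beat $V(\Ob)$.

\medskip\noindent
(ii) An explicit estimator attains $V(\Omega)$, also for non-Gaussian noise and
bounded, uniformly elliptic c\`agl\`ad stochastic volatility. It learns the noise
covariances if they fall into finitely many known classes. It keeps the rate
$n^{-1/4}$ when that description is wrong, so robustness has no first order cost.

\medskip\noindent
(iii) For noise that is stationary on the merged tick clock, $\Omega^{-1}$ is an
explicit series in the frequencies of the patterns in which the grids interlace. On
the grids of \cite{CPV} this can give the bound a corner at every rational ratio of
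intensities. The ratio $V(\Ob)/V(\Omega)$ is unbounded, already in the iid model
of \cite{CPV}.

\medskip
The form of $V$ for diagonal $\Omega$ is that of \cite{BHMR,H}. The gap between
ordinary and generalized least squares under dependent errors is classical \cite{GR}.
Our estimator combines it with the flat-top realised kernel of \cite{BHLS} and a
time-domain version of the matrix weights of \cite{BHMR}. The lower bound cannot be
reduced to independent noise coordinate by coordinate. We obtain it from a trace norm
estimate that needs no stationarity.

Section \ref{setup} contains the assumptions and the estimator, and Section
\ref{asym} the lower bounds and the central limit theorem. We compute $\Omega$ in
Section \ref{comp} and give examples in Section \ref{ex}. The proofs are in
Section \ref{proofs}.

\section{The set up}\label{setup}

The process $X$ lives on a filtered probability space with $\sigma$-field
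$\mathcal F$ and filtration $(\mathcal F_t)$. Throughout, $\Lambda>1$ is a known
constant, which may be arbitrarily large. The processes $a$ and $\sigma$ are adapted
and c\`agl\`ad, with $|a|\le\Lambda$ and $\Lambda^{-1}I\le\Sigma\le\Lambda I$. We fix
a symmetric matrix $A$ and estimate $\vartheta=\tr(A[X])$.

We list all observations in order of time. The $i$th one has time $t_i$ and asset
label $k(i)$, so that $Y_i=X^{k(i)}_{t_i}+\varepsilon_i$. The law of
$\varepsilon=(\varepsilon_i)$ may depend on $n$, and $\Gamma$ is its covariance matrix.

\medskip\noindent
{\it Assumption (G):} The grids are deterministic, $t_0^k=0$, $t^k_{n_k}=1$, and
$(\Lambda n)^{-1}\le t_i^k-t_{i-1}^k\le\Lambda/n$.

\medskip\noindent
{\it Assumption (N):} The noise is centered and independent of $\mathcal F$, with
$\E\varepsilon_i^4\le\Lambda$ and $\Lambda^{-1}I\le\Gamma\le\Lambda I$. Two families
of noise variables are independent if their sets of times have distance larger than
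$\Lambda/n$.

\medskip
Under (G), the last condition is $m$-dependence in tick time, read jointly for
families of variables, up to the values of $m$ and $\Lambda$. Assumption (T) of
\cite{CPV} requires that $t_i^k=f_k^{-1}(i/n_k)$ for $C^1$ bijections $f_k$ of $[0,1]$
with positive derivative, and that $n_k/n\to m_k>0$. It also requires the common
points of two grids to have the same form, with $f_{kl}$ and $m_{kl}\ge0$. It implies
(G) for large $n$ and $\Lambda$. Under (T) we write $\lambda_k=m_kf_k'$ and
$\lambda_{kl}=m_{kl}f_{kl}'$.

Choose integers $N=N_n$ such that
\[
\ell=n/N\to\infty,\qquad \ell=o(n^{1/8}),
\]
and form the blocks $I_b=((b-1)/N,b/N]$, with $0$ added to $I_1$. Let $\Gamma_b$ be
the noise covariance in $I_b$. Let $E_b$ be the matrix with one row for each
observation $i$ in $I_b$, namely the $k(i)$th unit vector of $\R^d$. We set
\begin{equation}\label{Om}
\Omega_b=\ell\,(E_b^\top\Gamma_b^{-1}E_b)^{-1},\qquad
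\Ob_b=\ell\,(E_b^\top E_b)^{-1}E_b^\top\Gamma_bE_b(E_b^\top E_b)^{-1}.
\end{equation}
The matrix $E_b^\top E_b$ is diagonal with entries of order $\ell$, so the eigenvalues
of both matrices are bounded above and below. The Gauss--Markov theorem gives
$\Omega_b\le\Ob_b$. We identify a sequence indexed by $b$ with the corresponding step
function on $[0,1]$.

\medskip\noindent
{\it Assumption (H):} The step functions $(\Omega_b)$ and $(\Ob_b)$ converge in
$L^1[0,1]$ to limits $\Omega$ and $\Ob$.

\medskip
We verify (H) in Sections \ref{comp} and \ref{ex}. For positive definite matrices let
$\Sigma\gm\Omega=\Sigma^{1/2}(\Sigma^{-1/2}\Omega\Sigma^{-1/2})^{1/2}\Sigma^{1/2}$, and put
\begin{equation}\label{V}
v(\Sigma,\Omega)=8\tr\big(A\Sigma A(\Sigma\gm\Omega)\big),\qquad
V(\Omega)=\int_0^1v(\Sigma_u,\Omega(u))\,du .
\end{equation}
The functional $V$ is increasing in $\Omega$ and homogeneous of degree $1/2$. We also
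define
\begin{align}
B(\Sigma,\Omega)&=2\Sigma A(\Sigma\gm\Omega)+2(\Sigma\gm\Omega)A\Sigma,\nonumber\\
K(\Sigma,\Omega;x)&=\frac1{2\pi}\int_\R\cos(\xi x)\,(\Sigma+\xi^2\Omega)^{-1}
B(\Sigma,\Omega)(\Sigma+\xi^2\Omega)^{-1}d\xi .\label{K}
\end{align}
The estimator is built in three steps.

\medskip\noindent
{\it Step 1: joint pre-averaging.} Remove the initial piece of length $\Lambda/n$ from
each block, and mark all quantities of the trimmed block by $\circ$. The vectors
$\varepsilon_b^\circ$ are then independent. A \emph{working covariance}
$\widetilde\Gamma_b$ is a symmetric matrix with spectrum in
$[(2\Lambda)^{-1},2\Lambda]$ that depends on the data only through the earlier trimmed
blocks. Define
\begin{equation}\label{Z}
\widetilde\Omega_b=\ell\,(E_b^{\circ\top}\widetilde\Gamma_b^{-1}E_b^\circ)^{-1},\qquad
\Theta_b=\ell^{-1}\widetilde\Omega_bE_b^{\circ\top}\widetilde\Gamma_b^{-1},\qquad
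Z_b=\Theta_bY_b^\circ\in\R^d .
\end{equation}
We call the working covariances \emph{consistent} if
$N^{-1}\sum_b\E\|\widetilde\Gamma_b-\Gamma_b^\circ\|\to0$ in operator norm.

\medskip\noindent
{\it Step 2: pilot estimates.} Let $p=\lfloor Nn^{-1/8}\rfloor$ and
$p_1=\lfloor Nn^{-1/3}\rfloor$. The $i$th window consists of the blocks
$(i-1)p<b\le ip$, and $\widehat\Omega_i$ is the mean of $\widetilde\Omega_b$ over it.
Let $\overline Z_j$ be the mean of $Z_b$ over $(j-1)p_1<b\le jp_1$. Average
\[
\frac{3N}{2p_1}(\overline Z_{j+1}-\overline Z_j)(\overline Z_{j+1}-\overline Z_j)^\top
\]
over those $j$ that involve only blocks of the $i$th window, and truncate the
eigenvalues to $[\Lambda^{-1},\Lambda]$. The result is $\widehat\Sigma_i$. For $i\le0$
we set $\widehat\Sigma_i=\widehat\Omega_i=I$.

\medskip\noindent
{\it Step 3: a matrix-valued kernel.} Let $\Delta=\sqrt n/N$. Take a smooth
$\varphi\ge0$ supported in $[-1,1]$ with $\sum_{i\in\mathbb Z}\varphi(\cdot-i)=1$, and
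a smooth $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. With
$\chi_b=\chi(b\Delta)\chi((N-b)\Delta)$, set
\begin{align}
\kappa_{bb'}&=\chi_b\chi_{b'}\sum_i\varphi\Big(\frac{b+b'}{2p}-i\Big)
K\big(\widehat\Sigma_{i-2},\widehat\Omega_{i-2};\Delta(|b-b'|-1)_+\big),\nonumber\\
\widehat\vartheta_n&=\sum_{b,b'=2}^N(Z_b-Z_{b-1})^\top\kappa_{bb'}(Z_{b'}-Z_{b'-1}).
\label{est}
\end{align}

For comparison we recall the estimator of \cite{CPV}. Let $k_n\sim\theta\sqrt n$. Let
$g$ be continuous on $\R$, zero outside $(0,1)$, and piecewise $C^1$ with piecewise
Lipschitz derivative, with $\psi=\int g\ne0$. Put
$\overline Y_i^k=\sum_jg(j/k_n)(Y^k_{t^k_{i+j}}-Y^k_{t^k_{i+j-1}})$. Then
\[
HY^n_{kl}=(\psi k_n)^{-2}\sum_{i,j}\overline Y_i^k\,\overline Y_j^l\,
1_{\{(t_i^k,t^k_{i+k_n}]\cap(t_j^l,t^l_{j+k_n}]\ne\emptyset\}} .
\]

\section{The asymptotic theory}\label{asym}

We begin with the lower bounds. Let $X_0=0$ and $a=0$, and let $\Sigma$ be
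deterministic and continuous with $\Lambda^{-1}I<\Sigma<\Lambda I$. For a continuous
function $H$ with values in the symmetric matrices, write $\E_{n,s}$ and
$\vartheta_{n,s}$ for the expectation and the target under $\Sigma+sn^{-1/4}H$. Given
a bounded, continuous, non-decreasing loss $\mathcal L:[0,\infty)\to[0,\infty)$, the
local minimax risk of estimators $T=(T_n)$ is
\[
\mathcal R(T)=\sup_H\,\sup_{c>0}\,\liminf_{n\to\infty}\,\sup_{|s|\le c}
\E_{n,s}\,\mathcal L\big(n^{1/4}|T_n-\vartheta_{n,s}|\big).
\]

\begin{theo}\label{lower}
In this setting, assume (G), (N) and (H), and let the noise be jointly Gaussian.
\begin{itemize}
\item[(a)] Every sequence of estimators, even if it uses $\Gamma$, satisfies
$\mathcal R(T)\ge\E\,\mathcal L(|\mathcal N(0,V(\Omega))|)$.
\item[(b)] If $T_n$ depends on the data only through the means of the individual assets
over the blocks $I_b$, then $\mathcal R(T)\ge\E\,\mathcal L(|\mathcal N(0,V(\Ob))|)$.
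The same inequality holds for $T_n=\tr(A\,HY^n)$, for every $g$ and $\theta$.
\end{itemize}
\end{theo}

The next theorem shows that (a) is sharp. It concerns the general model of Section
\ref{setup}, and the noise need not be Gaussian.

\begin{theo}\label{upper}
Assume (G) and (N).
\begin{itemize}
\item[(a)] For arbitrary working covariances,
$\widehat\vartheta_n-\vartheta=O_\PP(n^{-1/4})$.
\item[(b)] If (H) holds and the working covariances are consistent, then
$n^{1/4}(\widehat\vartheta_n-\vartheta)$ converges $\mathcal F$-stably in law to a
centered mixed normal variable with conditional variance $V(\Omega)$. The mean
$\widehat V_n$ of $v(\widehat\Sigma_i,\widehat\Omega_i)$ over $1\le i\le N/p$ converges
to $V(\Omega)$ in probability.
\item[(c)] In the setting of Theorem \ref{lower} and with consistent working
covariances,
$\mathcal R(\widehat\vartheta)=\E\,\mathcal L(|\mathcal N(0,V(\Omega))|)$.
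\end{itemize}
\end{theo}

For $A\ne0$, part (b) shows that
$n^{1/4}\widehat V_n^{-1/2}(\widehat\vartheta_n-\vartheta)$ is asymptotically standard
normal. Since $\widehat\vartheta_n$ is linear in $A$, it defines a single estimator of
the matrix $[X]$, and the convergence holds jointly for all entries.

If $\Gamma$ is known we take $\widetilde\Gamma_b=\Gamma^\circ_b$. In all models of
Sections \ref{comp} and \ref{ex} this knowledge is unnecessary.

\begin{prop}\label{adapt}
Assume (G) and (N). Suppose that the unordered pairs $\{i,j\}$ with
$|t_i-t_j|\le\Lambda/n$, including $i=j$, are divided into a bounded number of known
classes, and that $\Gamma_{ij}$ has the same unknown value on each class. Then
consistent working covariances can be computed from the data.
\end{prop}

\begin{rem}(Univariate case)
For $d=1$, equidistant data and iid noise we have $\Omega=\Psi$ and
$V(\Omega)=8\sqrt\Psi\int_0^1|\sigma_u|^3du$. Thus the constant $8$ is compatible with
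robustness to all noise satisfying (N). That flat-top kernels cope with dependent
noise without a first order loss is known in dimension one, see \cite{Va}. For
non-synchronous data no choice of kernel applied to asset-wise means is sufficient
when $V(\Ob)>V(\Omega)$, by Theorem \ref{lower}(b).
\end{rem}

\section{Computation of the bound}\label{comp}

Let $\tau_1<\tau_2<\cdots$ be the merged grid, and let $S_j\subset\{1,\dots,d\}$ be the
set of assets observed at $\tau_j$. A \emph{word} is a finite sequence $w$ of non-empty
subsets of $\{1,\dots,d\}$, and $|w|$ is its length. Let $\nu_{w,b}$ be the number of
occurrences of $w$ as consecutive terms of $(S_j)$ within $I_b$, divided by $\ell$.

\medskip\noindent
{\it Assumption (S):} We have $\varepsilon^k_{\tau_j}=\eta_j^k$, where $(\eta_j)$ is a
fixed centered, stationary, $m$-dependent sequence in $\R^d$. It is independent of
$\mathcal F$ and has finite fourth moments and an everywhere positive definite spectral
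density.

\medskip
Under (G) this implies (N) after enlarging $\Lambda$. The case $m=0$ is the main model
of \cite{CPV}, with $\Psi=\E\eta_1\eta_1^\top>0$. A word $w=w_1\cdots w_r$ determines a
design matrix $E_w$ and a noise covariance $\Gamma_w$. Put
$J(w)=E_w^\top\Gamma_w^{-1}E_w$, with $J=0$ for the empty word. Let $q(w)=J(w)$ if
$r=1$, and otherwise
\[
q(w)=J(w_1\cdots w_r)-J(w_2\cdots w_r)-J(w_1\cdots w_{r-1})+J(w_2\cdots w_{r-1}).
\]

\begin{theo}\label{words}
Assume (G) and (S), and suppose that $(\nu_{w,b})$ converges in $L^1[0,1]$ to a function
$\nu_w$ for every word $w$. Then (H) holds, and
\begin{equation}\label{series}
\Omega(u)^{-1}=\sum_w\nu_w(u)\,q(w),\qquad \|q(w)\|\le Ce^{-c|w|},
\end{equation}
for some $C,c>0$. The matrix $\Ob(u)$ depends only on the $\nu_w(u)$ with $|w|\le m+1$.
If $m=0$, only words of length one contribute, and only their frequencies need to
converge.
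\end{theo}

So asset-wise averaging is affected only by short patterns, whereas the efficiency bound
can involve patterns of every length. For two grids satisfying (T), the patterns are the
Sturmian words of \cite{MH}. Let $w$ be a word of length $r$ in the letters $\{1\}$ and
$\{2\}$, and let $c_j$ count the letter $\{1\}$ among its first $j$ terms. Define
\[
\pi_w(\alpha)=\mathrm{Leb}\{\phi\in[0,1):\ \lfloor j\alpha+\phi\rfloor=c_j
\text{ for }1\le j\le r\},
\]
and put $\pi_w=0$ for words containing the letter $\{1,2\}$.

\begin{theo}\label{sturm}
Let $d=2$ and assume (T) and (S). Put $\lambda=\lambda_1+\lambda_2$, and suppose that
$\alpha(u)=\lambda_1(u)/\lambda(u)$ is irrational for almost every $u$. Then Theorem
\ref{words} applies with $\nu_w(u)=\lambda(u)\pi_w(\alpha(u))$, so that
\[
\Omega(u)^{-1}=\lambda(u)\mathcal J(\alpha(u)),\qquad \mathcal J=\sum_w\pi_w\,q(w).
\]
The function $\mathcal J$ is Lipschitz on $(0,1)$, has one-sided derivatives everywhere,
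and is differentiable at every irrational point.
\end{theo}

The irrationality condition holds, for example, if $\lambda_1/\lambda_2$ is piecewise
strictly monotone.

\section{Examples}\label{ex}

In this section $d=2$ and the noise is Gaussian. For the covariation $[X]_{12}$ we have
$A^2=I/4$. If $\Sigma=I$ and $\Omega$ is constant, its bound is therefore
\begin{equation}\label{V12}
V(\Omega)=2\tr\Omega^{1/2}=2\big(\tr\Omega+2\sqrt{\det\Omega}\big)^{1/2}.
\end{equation}

\subsection{Iid noise with joint grid points}

Under (T) and (S) with $m=0$, Theorem \ref{words} and \eqref{Om} give
\[
\Omega^{-1}=\lambda_{12}\Psi^{-1}
+\diag\Big(\frac{\lambda_1-\lambda_{12}}{\Psi^{11}},
\frac{\lambda_2-\lambda_{12}}{\Psi^{22}}\Big),\qquad
\Ob^{kl}=\frac{\lambda_{kl}\Psi^{kl}}{\lambda_k\lambda_l},
\]
where $\lambda_{kk}=\lambda_k$. This determines the efficiency bound in the bivariate
model of \cite[Theorem 3.4]{CPV} with non-degenerate Gaussian noise.

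Take equidistant grids with the second contained in the first, and noise with unit
variances and correlation $\rho$. Then $\Omega$ and $\Ob$ have the same first row
$(1,\rho)/\lambda_1$, while
\[
\Omega^{22}=\frac{1-\rho^2}{\lambda_2}+\frac{\rho^2}{\lambda_1},\qquad
\Ob^{22}=\frac1{\lambda_2}.
\]
For the covariation at $\Sigma=I$, formula \eqref{V12} yields
\[
\frac{V(\Omega)}{V(\Ob)}\le\Big(\frac{2\tr\Omega}{\tr\Ob}\Big)^{1/2}
\le\Big(\frac{4\lambda_2}{\lambda_1}+2(1-\rho^2)\Big)^{1/2},
\]
which can be arbitrarily small.

\subsection{A common bounce}

Let $0<\beta<1$, and let all $e_j$, $e_j^1$, $e_j^2$ be independent standard normal
variables. Consider
\begin{equation}\label{bounce}
\eta_j^k=\sqrt\beta\,(e_j-e_{j-1})+(1-\beta)e_j^k .
\end{equation}
A market-wide error is reversed at the next trade, whichever asset it concerns, and each
asset also has its own white noise. Assumption (S) holds with $m=1$.

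Suppose that the frequencies $\nu_w$ exist and that $\nu_{\{1,2\}}=0$. Put
$\lambda=\nu_{\{1\}}+\nu_{\{2\}}$. For almost every $u$, the numbers
$\nu_w(u)/\lambda(u)$ are the finite-dimensional laws of a stationary sequence $(z_j)$,
where $z_j=1$ marks a trade of the first asset and $z_j=0$ a trade of the second. Let
$\alpha=\E z_1$.

\begin{theo}\label{corner}
Assume (G), the model \eqref{bounce} and the above conditions on $\nu_w$. With
$\mathbf 1=(1,1)^\top$ and $y=(1-\alpha,-\alpha)^\top$,
\begin{equation}\label{D}
\lambda\Omega=(1-\beta)^2\mathbf 1\mathbf 1^\top+\frac{yy^\top}{D},\qquad
D=\frac{1-\beta}{1+\beta}\sum_{h\ge1}\beta^{h-1}\Var(z_1+\dots+z_h).
\end{equation}
For the grids of Theorem \ref{sturm}, with $\{\cdot\}$ denoting the fractional part,
\[
D=D(\alpha)=\frac{1-\beta}{1+\beta}\sum_{h\ge1}\beta^{h-1}\{h\alpha\}(1-\{h\alpha\}).
\]
These grids have the largest bound $V(\Omega)$ among all schemes as above with the same
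intensities. For equidistant grids with irrational $\alpha$ and $\Sigma=I$, the bound for
the covariation is
\begin{equation}\label{Valpha}
2\Big(2(1-\beta)^2+\frac{2(1-\beta)}{\sqrt{D(\alpha)}}
+\frac{\alpha^2+(1-\alpha)^2}{D(\alpha)}\Big)^{1/2}.
\end{equation}
This continuous function of $\alpha\in(0,1)$ is differentiable at every irrational point
and has different one-sided derivatives at every rational point.
\end{theo}

The extremal property and the corners are counterparts of known facts on ground states
of one-dimensional lattice gases \cite{Hu,BB}. Here the inverse noise covariance plays
the role of the interaction.

Asset-wise averaging does not show this structure. On the grids of Theorem \ref{sturm},
a direct computation from \eqref{Om} shows that $\Ob$ has the form \eqref{D} with $1/D$
replaced by
\[
\frac{(1+\beta^2)\alpha(1-\alpha)+2\beta\min(\alpha,1-\alpha)^2}{\alpha^2(1-\alpha)^2},
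\]
whose only corner is at $1/2$. For irrational $\alpha$, equidistribution gives
$D(\alpha)\to1/12$ as $\beta\to1$. In the setting of \eqref{Valpha} with $\alpha<1/2$,
the ratio $V(\Ob)/V(\Omega)$ therefore tends to $(6\alpha(1-\alpha)^2)^{-1/2}$.

\subsection{An arbitrary gain for all entries at similar intensities}

Take equidistant grids such that $m_1/m_2>1$ is irrational. Pair each tick of the second
asset with the nearest tick of the first, choosing the earlier one if there are two.
Different ticks have different partners. Let the errors be standard normal and
independent except within pairs. A pair has correlation $-\rho$ if the first asset trades
later than the second, and $\rho$ otherwise, where $|\rho|<1$. The noise of each asset is
iid, and the joint noise is $1$-dependent in tick time.

The points $jn_1/n_2$ become equidistributed modulo one in each block, so both signs have
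limiting frequency $1/2$. Inverting the $2\times2$ blocks of $\Gamma_b$ shows that (H)
holds with
\[
\Ob^{-1}=\diag(m_1,m_2),\qquad
\Omega^{-1}=\diag\Big(m_1-m_2+\frac{m_2}{1-\rho^2},\ \frac{m_2}{1-\rho^2}\Big).
\]
Thus $\Ob$ is the same as for independent noise, but for every $A$ and every volatility
path
\[
V(\Omega)\le\big((1-\rho^2)m_1/m_2\big)^{1/2}\,V(\Ob).
\]

\section{Proofs}\label{proofs}

The letters $C,c$ denote positive constants that do not depend on $n$, and $n$ is large.
For a matrix, $\|\cdot\|$ is the operator norm and $|\cdot|_1$ is the sum of the absolute
values of the entries. We start with two lemmas. The first is a standard consequence of
the decay of inverses of band matrices \cite{DMS}.

\begin{lem}\label{band}
Let $M,M'$ be symmetric matrices of the same size, with bounded bandwidth and with spectra
in a fixed compact subset of $(0,\infty)$. Then the absolute row sums of $M^{-1}$ are
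bounded, and $|M^{-1}-M'^{-1}|_1\le C|M-M'|_1$.
\end{lem}

\begin{proof}
If $C_0$ bounds the spectrum, then $M^{-1}=C_0^{-1}\sum_{r\ge0}(I-M/C_0)^r$. The terms
decay geometrically in norm, and the $(i,j)$ entry of the $r$th term vanishes for
$r<c|i-j|$. Hence $|(M^{-1})_{ij}|\le Ce^{-c|i-j|}$. The second claim follows from
$M^{-1}-M'^{-1}=M^{-1}(M'-M)M'^{-1}$.
\end{proof}

\begin{lem}\label{kernel}
The kernel $K$ in \eqref{K} is symmetric, even and $C^2$ in $x$, with $K(0)=A$. The
functions $K,K',K''$ are jointly continuous in $(\Sigma,\Omega,x)$. They are bounded by
$Ce^{-c|x|}$ on compact sets of positive definite $(\Sigma,\Omega)$. With
$B=B(\Sigma,\Omega)$ and $v=v(\Sigma,\Omega)$,
\begin{gather}
\frac1{2\pi}\int_\R\tr\big[((\Sigma+\xi^2\Omega)^{-1}B)^2\big]d\xi=\tr(AB)=v/2,
\label{id1}\\
2\int_\R\tr\big(K\Sigma K\Sigma+2K'\Sigma K'\Omega+K''\Omega K''\Omega\big)dx=v.
\label{id2}
\end{gather}
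\end{lem}

\begin{proof}
Smoothness and continuity follow by dominated convergence, since the integrand in
\eqref{K} is $O(\xi^{-4})$. Choose $T$ with $T\Omega T^\top=I$ and
$T\Sigma T^\top=\diag(s_i^2)$, $s_i>0$, and write $A=T^\top\tilde AT$. The geometric mean
commutes with congruences, so $T(\Sigma\gm\Omega)T^\top=\diag(s_i)$ and
$(TBT^\top)_{ij}=2s_is_j(s_i+s_j)\tilde A_{ij}$. Fourier inversion gives
$K=T^\top(\tilde A_{ij}k_{ij})_{ij}T$ with
\[
k_{ij}(x)=e^{-s_i|x|}+s_i\int_0^{|x|}e^{-s_i(|x|-t)-s_jt}\,dt .
\]
This proves $K(0)=A$ and the exponential bounds. The left side of \eqref{id1} is
$\tr(K(0)B)$, and $\tr(AB)=v/2$ by definition. By Plancherel's theorem, the left side of
\eqref{id2} is $\pi^{-1}\int\tr[(\widehat K(\xi)(\Sigma+\xi^2\Omega))^2]d\xi$, which is
twice the left side of \eqref{id1}.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}

We treat both parts together. We express the Fisher information through an operator on
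$L^2$, compare this operator with that of a continuous observation model, and evaluate
the limit. The last step reduces $HY^n$ to block means.

\subsubsection{An operator formula for the Fisher information}

Let $\EE=\diag(E_1,\dots,E_N)$ and $\Gamma_0=\diag(\Gamma_1,\dots,\Gamma_N)$. We observe
$OY$, where $O=I$ in case (a) and $O=\EE^\top$ in case (b). Set
\[
Q=O^\top(O\Gamma O^\top)^{-1}O,\qquad Q_0=O^\top(O\Gamma_0O^\top)^{-1}O .
\]
We claim that
\begin{equation}\label{Q}
|Q-Q_0|_1\le CN,\qquad |Q_0|_1\le Cn .
\end{equation}
Each block boundary affects a bounded number of entries, so $|\Gamma-\Gamma_0|_1\le CN$.
In case (a) the claim is now Lemma \ref{band}. In case (b), apply the lemma to
$\EE^\top\Gamma\EE/\ell$ and $\EE^\top\Gamma_0\EE/\ell$, and use
$|\EE M\EE^\top|_1\le C\ell^2|M|_1$.

The matrix $Q_0$ is block diagonal, with blocks $Q_{0,b}$ say. The matrix
$J_b=E_b^\top Q_{0,b}E_b/\ell$ equals $\Omega_b^{-1}$ in case (a) and $\Ob_b^{-1}$ in case
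(b). We write $\Omega_*$ for $\Omega$ or $\Ob$ accordingly, so that
$(J_b)\to\Omega_*^{-1}$ in $L^1$.

For $f\in L^2([0,1];\R^d)$ put $x_f(u)=\int_0^u\Sigma_t^{1/2}f(t)\,dt$, and define
$\delta_u^k\in L^2$ by $\langle\delta_u^k,f\rangle=x_f^k(u)$. Let
\[
P=\sum_{i,j}Q_{ij}\,\delta_{t_i}^{k(i)}\otimes\delta_{t_j}^{k(j)},\qquad
F(P)=P(1+P)^{-1},
\]
and let $\widetilde H$ be multiplication by $\Sigma^{-1/2}H\Sigma^{-1/2}$. Write
$\mathcal Af=O(x_f^{k(i)}(t_i))_i$. Under the parameter $s$, the vector $OY$ is centered
Gaussian with covariance $R+sn^{-1/4}\dot R$, where
$R=O\Gamma O^\top+\mathcal A\mathcal A^*$ and $\dot R=\mathcal A\widetilde H\mathcal A^*$.
Since $P=\mathcal A^*(O\Gamma O^\top)^{-1}\mathcal A$, we have
$\mathcal A^*R^{-1}\mathcal A=F(P)$. Therefore
\[
\tr[(R^{-1}\dot R)^2]=\Phi(P),\qquad\text{where }\ \Phi(P)=\tr[(F(P)\widetilde H)^2].
\]
We shall prove that
\begin{equation}\label{fisher}
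\frac{\Phi(P)}{2\sqrt n}\to\mathcal I(H):=\frac1{4\pi}\int_0^1\!\!\int_\R
\tr\big[((\Sigma_u+\xi^2\Omega_*(u))^{-1}H_u)^2\big]d\xi\,du .
\end{equation}
As $0\le F\le1$, any two positive trace class operators satisfy
\begin{equation}\label{lip}
|\Phi(P)-\Phi(P')|\le C\|F(P)-F(P')\|_{\rm tr}.
\end{equation}

\subsubsection{Comparison with continuous observations}

Let $J$ be a matrix function with $cI\le J\le CI$, and define
$P_J=n\int_0^1\sum_{k,l}J^{kl}(u)\,\delta_u^k\otimes\delta_u^l\,du$. Both $P'=P$ and
$P'=P_J$ satisfy
\begin{equation}\label{coer}
n\|x_f\|_{L^2}^2\le C\langle f,(1+P')f\rangle .
\end{equation}
For $P_J$ this is clear. For $P$, note that
$Q\ge\EE(\EE^\top\Gamma\EE)^{-1}\EE^\top\ge c\ell^{-1}\EE\EE^\top$ in both cases. Hence
$\langle f,Pf\rangle\ge c\ell\sum_b|\bar x_b|^2$, where $\bar x_b^k$ is the mean of
$x_f^k$ over the ticks of asset $k$ in $I_b$. For $u\in I_b$ we have
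$|x_f(u)-\bar x_b|^2\le CN^{-1}\int_{I_b}|f|^2$. Since $n\le N^2$, this gives \eqref{coer}.

Because $x_f(0)=0$, it follows that
\[
|x_f(u)|^2\le2\|x_f\|_{L^2}\|x_f'\|_{L^2}\le Cn^{-1/2}\langle f,(1+P')f\rangle .
\]
Taking $f=(1+P')^{-1}\delta_u^k$, we obtain
\begin{equation}\label{green}
\|(1+P')^{-1}\delta_u^k\|^2\le\langle\delta_u^k,(1+P')^{-1}\delta_u^k\rangle\le Cn^{-1/2}.
\end{equation}
For an operator $T$ put $\|T\|_*=\|(1+P)^{-1}T(1+P_J)^{-1}\|_{\rm tr}$. The resolvent
identity gives $\|F(P)-F(P_J)\|_{\rm tr}=\|P-P_J\|_*$. From \eqref{green} and
$\|\delta_s^k-\delta_u^k\|\le C|s-u|^{1/2}$ we get
\[
\|\delta_s^k\otimes\delta_t^l\|_*\le Cn^{-1/2},\qquad
\|\delta_s^k\otimes\delta_t^l-\delta_u^k\otimes\delta_u^l\|_*\le Cn^{-1/4}N^{-1/2},
\]
the first for all $s,t$, and the second when $s,t,u$ lie in one block.

We pass from $P$ to $P_J$ in three moves, using \eqref{Q}. Replacing $Q$ by $Q_0$ costs at
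most $CNn^{-1/2}$ in the norm $\|\cdot\|_*$. Next we replace $t_i,t_j\in I_b$ by $u$ and
average over $u\in I_b$. This costs at most $Cn^{3/4}N^{-1/2}$ and produces the operator
associated with the step function $(J_b)$. Finally, replacing $(J_b)$ by $J$ costs at most
$C\sqrt n\,\|(J_b)-J\|_{L^1}$. By \eqref{lip},
\begin{equation}\label{homog}
n^{-1/2}|\Phi(P)-\Phi(P_J)|\le C\big(\ell^{-1}+\ell^{1/2}n^{-1/4}+\|(J_b)-J\|_{L^1}\big).
\end{equation}

\subsubsection{Evaluation of the limit}

First let $J$, $\Sigma$ and $H$ be constant on each of $r$ intervals of length $1/r$. Let
$\Pi$ be the projection onto the functions with mean zero on each interval. Then
$P_J-\Pi P_J\Pi$ has rank at most $2dr$, and so does $F(P_J)-F(\Pi P_J\Pi)$. The latter has
norm at most one, so $\Phi(P_J)=\Phi(\Pi P_J\Pi)+O(r)$.

On an interval with left end $t_0$, use the basis $\sqrt{2r}\cos(\pi jr(t-t_0))$, $j\ge1$.
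The primitives of these functions are orthogonal and vanish at both ends. Hence
$\Pi P_J\Pi$ is block diagonal in this basis, with $d\times d$ blocks
$\xi_j^{-2}\Sigma^{1/2}J\Sigma^{1/2}$, where $\xi_j=\pi jr/\sqrt n$. The interval
contributes
\[
\sum_{j\ge1}\tr\big[((\Sigma+\xi_j^2J^{-1})^{-1}H)^2\big]
\]
to $\Phi$. This is a Riemann sum with mesh $\pi r/\sqrt n$. Thus $\Phi(P_J)/(2\sqrt n)$
converges to the right side of \eqref{fisher}, with $J^{-1}$ in place of $\Omega_*$.

To extend this to continuous $\Sigma$ and $H$, note that
$\mathcal P=\Sigma^{-1/2}P_J\Sigma^{-1/2}$ does not depend on $\Sigma$, and that
\[
\Phi(P_J)=\tr(MHMH),\qquad M=\Sigma^{-1/2}F(P_J)\Sigma^{-1/2}
=\mathcal P^{1/2}(1+\mathcal P^{1/2}\Sigma\mathcal P^{1/2})^{-1}\mathcal P^{1/2}.
\]
If $\Sigma$ is replaced by a function between $(1-\epsilon)\Sigma$ and $(1+\epsilon)\Sigma$,
the new $M$ lies between $M/(1+\epsilon)$ and $M/(1-\epsilon)$. As $\tr(MHMH)$ is increasing
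in $M\ge0$, it changes by a factor $1+O(\epsilon)$. Moreover $\|M\|\le C$, and
$\tr M\le C\sqrt n$ by \eqref{green}. So a uniform change of size $\epsilon$ in $H$ changes
$\Phi(P_J)$ by $O(\epsilon\sqrt n)$. Uniform approximation by step functions now gives the
same limit for continuous $\Sigma$ and $H$. Finally, let the step function $J$ tend to
$\Omega_*^{-1}$ in $L^1$, keeping $cI\le J\le CI$. Then \eqref{homog} proves \eqref{fisher}.

\subsubsection{The minimax bound}

Let $\mu_j$ be the eigenvalues of $n^{-1/4}R^{-1/2}\dot RR^{-1/2}$. Since
$-CR\le\dot R\le CR$, we have $\max|\mu_j|\to0$, and $\sum\mu_j^2\to2\mathcal I(H)$ by
\eqref{fisher}. Under $s=0$ there are independent standard normal $g_j$ such that the
log-likelihood ratio at $s$ is
\[
\frac12\sum_j\Big(\frac{s\mu_jg_j^2}{1+s\mu_j}-\log(1+s\mu_j)\Big)
=\frac s2\sum_j\mu_j(g_j^2-1)-\frac{s^2}2\mathcal I(H)+o_\PP(1).
\]
By Lyapunov's theorem, the family is locally asymptotically normal with information
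$\mathcal I(H)$. Also $n^{1/4}(\vartheta_{n,s}-\vartheta_{n,0})=s\int\tr(AH)$. For such a
family, the local asymptotic minimax theorem \cite[Theorem 3.11.5]{VW} bounds the risk from
below by that of a centered normal variable with variance
$(\int\tr(AH))^2/\mathcal I(H)$.

We may assume $A\neq0$. Let continuous functions $H$ tend to $B(\Sigma,\Omega_*)$ in $L^2$.
By \eqref{id1}, $\int\tr(AH)\to V(\Omega_*)/2$ and $\mathcal I(H)\to V(\Omega_*)/4$. The
variance thus tends to $V(\Omega_*)$. This proves (a) and the first statement of (b).

\subsubsection{Reduction of $HY^n$ to block means}

Let $Y'$ be obtained from $Y$ by replacing each observation by the mean of its asset over
its block. It suffices to show that $HY^n(Y)-HY^n(Y')=o_\PP(n^{-1/4})$, uniformly in
$|s|\le c$.

Write $\overline Y_i^k=\sum_jw_jY^k_{t_j^k}$, where
$w_j=g((j-i)/k_n)-g((j-i+1)/k_n)$. We have $|w_j|\le C/k_n$, and
$|w_{j+1}-w_j|\le C/k_n^2$ with a bounded number of exceptions. If $w'$ denotes the block
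means of $w$, then $\sum_j|w_j-w_j'|\le C\ell/k_n$. Block averaging is an orthogonal
projection, so
\[
d_i^k:=\overline Y_i^k-\overline{Y'}_i^{\,k}=\sum_j(w_j-w_j')(Y-Y')^k_{t_j^k}.
\]
Each entry of $Y-Y'$ has bounded variance. Its covariance with any pre-averaged value is
$O(1/k_n+\ell/n)=O(1/k_n)$. Hence
\[
\E(d_i^k)^2\le C\ell^2/k_n^2,\qquad |\E\,d_i^k\overline Y_j^l|\le C\ell/k_n^2,\qquad
\E(\overline Y_j^l)^2\le C/k_n .
\]
The difference of the two estimators is $(\psi k_n)^{-2}$ times a sum of $O(nk_n)$ terms
$d_i^k\overline Y_j^l+\overline Y_i^kd_j^l-d_i^kd_j^l$. Each term has mean
$O(\ell^2k_n^{-2})$ and, by Gaussianity, variance $O(\ell^2k_n^{-3})$. Each is independent
of all but $O(k_n^2)$ of the others. The difference therefore has mean $O(\ell^2n^{-1/2})$
and variance $O(\ell^2/n)$. Since $\ell=o(n^{1/8})$, the proof is complete. \qed

\subsection{Proof of Theorem \ref{upper}}

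Girsanov's theorem removes the drift by an equivalent change of measure with
$\mathcal F$-measurable density. This preserves the law of the noise and its independence of
$\mathcal F$. It also preserves tightness, convergence in probability and stable
convergence. So we assume $a=0$.

We realize the noise arrays for different $n$ independently on one extension of the space.
We enlarge $(\mathcal F_t)$ to a right-continuous filtration in which the vector
$\varepsilon_b^\circ$ of the $n$th array is revealed at time $b/N_n$, for all $n$ and $b$.
Then $W$ remains a Brownian motion. Let $\G_b$ be the enlarged $\sigma$-field at time $b/N$,
with $\G_b=\G_0$ for $b<0$. For random step functions, $L^2$ means $L^2(du\otimes\PP)$.

\subsubsection{A martingale representation}

Put $x_b=X_{b/N}-X_{(b-1)/N}$ and $y_b=Z_b-X_{b/N}$. The matrix $\Theta_b$ is
$\G_{b-1}$-measurable, with $\Theta_bE_b^\circ=I$ and $\|\Theta_b\|\le C\ell^{-1/2}$. In
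particular $|\Theta_b|_1\le C$. Hence
\begin{equation}\label{yb}
y_b=\Theta_b\varepsilon_b^\circ+\int_{I_b}R_b(t)\,dX_t
\end{equation}
for a bounded $\G_{b-1}$-measurable matrix function $R_b$. By (N),
$\E(w^\top\varepsilon)^4\le C|w|^4$ for every deterministic vector $w$. So the column
vectors $h_b=(\sqrt N\,x_b,\sqrt\ell\,y_b)\in\R^{2d}$ satisfy
\[
\E[h_b|\G_{b-1}]=0,\qquad \E[|h_b|^4|\G_{b-1}]\le C .
\]
Let $\nabla$ and $\nabla'$ be the forward differences in $b$ and $b'$, divided by $\Delta$.
We have $Z_b-Z_{b-1}=x_b+y_b-y_{b-1}$ and $\Delta^2/\ell=1/N$, and $\chi_b$ vanishes at both
ends. Summation by parts gives
\[
\widehat\vartheta_n=\frac1N\sum_{b,b'=1}^Nh_b^\top\KK_{bb'}h_{b'},\qquad
\KK_{bb'}=\begin{pmatrix}\kappa&-\nabla'\kappa\\-\nabla\kappa&\nabla\nabla'\kappa
\end{pmatrix}_{bb'}=\KK_{b'b}^\top .
\]
Since $K'(0)=0$, the function $K((|x|-\Delta)_+)$ has a Lipschitz derivative. The first and
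second difference quotients of the factors $\chi$ are bounded, and those of the factors
$\varphi$ are $O(1/(p\Delta))=o(1)$. The pilot estimates lie in a fixed compact set of
positive definite matrices. Lemma \ref{kernel} thus yields
\begin{equation}\label{Kbd}
\|\KK_{bb'}\|\le Ce^{-c\Delta|b-b'|}.
\end{equation}

Except for $O(1/\Delta)$ blocks at the two ends, $\kappa_{bb'}=A$ when $|b-b'|\le1$, and so
$\KK_{bb}=\diag(A,0)$. The diagonal terms therefore add up to
\[
\sum_bx_b^\top Ax_b+O_\PP(n^{-1/2})=\vartheta+O_\PP(N^{-1/2}).
\]
This is the reason why no bias correction is needed.

Let $L=\lfloor p/2\rfloor$. As $L\Delta$ is of order $n^{3/8}$, the terms with $|b-b'|>L$
are negligible by \eqref{Kbd}. With $h_b=0$ for $b\le0$, we obtain
\begin{equation}\label{mart}
n^{1/4}(\widehat\vartheta_n-\vartheta)=\sum_b\zeta_b+o_\PP(1),\qquad
\zeta_b=\frac2{\sqrt N}h_b^\top U_b,\qquad
U_b=\sqrt\Delta\sum_{b'=b-L}^{b-1}\KK_{bb'}h_{b'} .
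\end{equation}
The matrix $\kappa_{bb'}$ uses only blocks with index below $(b+b')/2-p$. Hence all
coefficients in $U_b$ are $\G_{b-L-1}$-measurable. It follows that $\E[U_b|\G_{b-L-1}]=0$,
and Burkholder's inequality with \eqref{Kbd} gives $\E|U_b|^4\le C$. The $\zeta_b$ are thus
martingale differences with
\begin{equation}\label{lyap}
\sum_b\E\zeta_b^2\le C,\qquad\sum_b\E\zeta_b^4\le C/N .
\end{equation}
This proves (a).

\subsubsection{The pilot estimates}

From now on we work under the assumptions of (b). Trimming removes a bounded number of
observations from a block. By Lemma \ref{band}, it changes $E_b^\top\Gamma_b^{-1}E_b$ by
$O(1)$. Since $\ell\Theta_b\widetilde\Gamma_b\Theta_b^\top=\widetilde\Omega_b$, both
$\widetilde\Omega_b$ and $\ell\Theta_b\Gamma_b^\circ\Theta_b^\top$ are within
$C(\ell^{-1}+\|\widetilde\Gamma_b-\Gamma_b^\circ\|)$ of $\Omega_b$. They are bounded, so both
converge to $\Omega$ in $L^2$. The integral in \eqref{yb} contributes a term of order
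$\sqrt{\ell/N}\to0$ to $h_b$. Consequently
\begin{equation}\label{S}
\mathsf S_b:=\E[h_bh_b^\top|\G_{b-1}]\ \to\ \mathsf S(u):=\diag(\Sigma_u,\Omega(u))
\quad\text{in }L^2 .
\end{equation}

The windows used at time $u$ lie to the left of $u$ and shrink to it. Averaging is a
contraction and translation is continuous in $L^2$, so the corresponding $\widehat\Omega_i$
converge to $\Omega$ in $L^2$.

The difference $\overline Z_{j+1}-\overline Z_j$ is a sum of the $x_b$ with triangular
weights, plus a term in the $y_b$ with second moment $O(1/(p_1\ell))=o(p_1/N)$. The squared
weights add up to $(2/3+o(1))p_1$. By left-continuity of $\Sigma$, each term of the average
defining $\widehat\Sigma_i$ has conditional mean $\Sigma_u+o(1)$ in $L^1(\PP)$, given the past
before its first block. After centering at these conditional means, the terms have bounded
second moments and are uncorrelated at lags of two or more. Their number tends to infinity.
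So $\widehat\Sigma_i\to\Sigma_u$ in probability, for every $u>0$. Continuity and boundedness
now give $\widehat V_n\to V(\Omega)$ in probability.

\subsubsection{The stable limit}

By \cite[Theorem IX.7.28]{JS} and \eqref{lyap}, the stable convergence in (b) follows if, for
every $t$ and every square integrable martingale $M$ of the enlarged filtration,
\begin{align}
\sum_{b\le Nt}\E[\zeta_b^2|\G_{b-1}]&\stackrel{\PP}{\longrightarrow}
\int_0^tv(\Sigma_u,\Omega(u))\,du,\label{c1}\\
\sum_{b\le Nt}\E[\zeta_b(M_{b/N}-M_{(b-1)/N})|\G_{b-1}]&\stackrel{\PP}{\longrightarrow}0.
\label{c2}
\end{align}

Both rest on the following fact. Let $\gamma_b$ be $\G_b$-measurable with bounded second
moments and $\E[\gamma_b|\G_{b-L-1}]=0$. Let the random step functions $(F_b)$ converge in
$L^2$. Then
\begin{equation}\label{avg}
N^{-1}\sum_{b\le Nt}F_b\gamma_b\stackrel{\PP}{\longrightarrow}0 .
\end{equation}
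Indeed, the integral of $(\gamma_b)$ over a fixed interval has second moment $O(L/N)\to0$.
This proves the claim for a fixed step function with bounded random values. Such functions
are dense in $L^2$, and the Cauchy--Schwarz inequality gives the general case.

The left side of \eqref{c1} is $4N^{-1}\sum_{b\le Nt}\tr(\mathsf S_bU_bU_b^\top)$. By
\eqref{S} and \eqref{avg}, we may replace $U_bU_b^\top$ by the bounded matrix
\[
\mathsf M_b=\Delta\sum_{b'=(b-L)\vee1}^{b-1}\KK_{bb'}\mathsf S_{b'}\KK_{bb'}^\top .
\]
For $u\in I_b$ we may further replace $\mathsf S_{b'}$ by $\mathsf S(u)$, by \eqref{Kbd},
\eqref{S} and the continuity of translation. Let $K_u=K(\Sigma_u,\Omega(u);\cdot)$ and
\[
\KK_u(x)=\begin{pmatrix}K_u(x)&K_u'(x)\\-K_u'(x)&-K_u''(x)\end{pmatrix}.
\]
By Lemma \ref{kernel} and the convergence of the pilot estimates,
$\KK_{bb'}-\KK_u(\Delta(b-b'))\to0$ in $du\otimes\PP$-measure, uniformly for $\Delta(b-b')$
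in compact subsets of $(0,\infty)$. With \eqref{Kbd}, it follows that
$(\mathsf M_b)\to\int_0^\infty\KK_u\mathsf S(u)\KK_u^\top dx$ in $L^2$. Finally,
\[
4\int_0^\infty\tr\big(\mathsf S(u)\KK_u\mathsf S(u)\KK_u^\top\big)dx=v(\Sigma_u,\Omega(u))
\]
by \eqref{id2}. This proves \eqref{c1}.

By \eqref{lyap}, the $L^1(\PP)$ norm of the left side of \eqref{c2} is at most
$C(\E M_1^2)^{1/2}$. By density we may therefore assume that $M$ depends only on $\mathcal F$
and on finitely many noise arrays. For large $n$, the term $\Theta_b\varepsilon^\circ_b$ in
\eqref{yb} is then conditionally uncorrelated with the increment of $M$. The left side of
\eqref{c2} equals
\[
\frac2N\sum_{b\le Nt}U_b^\top F_b,\qquad
F_b=\sqrt N\,\E[h_b(M_{b/N}-M_{(b-1)/N})|\G_{b-1}].
\]
By the Kunita--Watanabe decomposition, $d\langle X,M\rangle_u=\mu_u\,du$ with a predictable
$\mu\in L^2$. The first $d$ coordinates of $F_b$ are $N\E[\int_{I_b}\mu_u\,du|\G_{b-1}]$. They
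converge to $\mu$ in $L^2$, because this operation is a contraction and converges for bounded
continuous adapted processes. The other coordinates are $O(\sqrt{\ell/N})$ in $L^2$. Now
\eqref{avg} with $\gamma_b=U_b$ gives \eqref{c2}, and (b) is proved.

For (c), take any bounded sequence $s_n$ and the volatility $\Sigma+s_nn^{-1/4}H$. The bounds
leading to \eqref{mart} and \eqref{lyap} are uniform, so they hold with $\vartheta_{n,s_n}$ in
place of $\vartheta$. These laws are contiguous to the law at $s=0$, by the likelihood
expansion above. Hence the working covariances and the pilot estimates remain consistent,
and \eqref{S} and \eqref{c1} hold with the same deterministic limits. The martingale central
limit theorem gives
$n^{1/4}(\widehat\vartheta_n-\vartheta_{n,s_n})\to\mathcal N(0,V(\Omega))$ in law, which
proves (c). \qed

\subsection{Proof of Proposition \ref{adapt}}

From each observation in a trimmed block, subtract the mean of its asset over that trimmed
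block. The residual differs from $\varepsilon_i$ by $O(\ell^{-1/2})$ in $L^2(\PP)$.

Fix a class and a block $b$, and suppose that $r$ earlier trimmed blocks contain a pair of this
class. Select the first such pair in each of them, and average the $r$ products of residuals.
Use the value $0$ if $r=0$. The noise vectors of different trimmed blocks are independent, so
this estimates the covariance of the class with $L^1$ error at most
$C((1+r)^{-1/2}+\ell^{-1/2})$.

Let $\widehat\Gamma_b$ be the band matrix filled with these estimates. Among the blocks that
contain a given class, each value of $r$ occurs at most once. The bandwidth and the number of
classes are bounded, so
\[
N^{-1}\sum_b\E\|\widehat\Gamma_b-\Gamma_b^\circ\|\le C(N^{-1/2}+\ell^{-1/2})\to0 .
\]
Set $\widetilde\Gamma_b=\widehat\Gamma_b$ if its spectrum lies in $[(2\Lambda)^{-1},2\Lambda]$,
and $\widetilde\Gamma_b=I$ otherwise. The second case requires
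$\|\widehat\Gamma_b-\Gamma_b^\circ\|\ge(2\Lambda)^{-1}$, so the error grows by at most a
constant factor. \qed

\subsection{Proof of Theorem \ref{words}}

Expand $\Gamma_w^{-1}=\Lambda^{-1}\sum_{j\ge0}(I-\Gamma_w/\Lambda)^j$. The $j$th term of $J(w)$
is a sum over paths with $j$ steps through the observations of $w$, where each step moves by at
most $m$ positions. In the alternating sum defining $q(w)$, only the paths that visit both the
first and the last position remain. Hence the terms with $jm<|w|-1$ cancel. Each other term has
norm at most $C|w|(1-\Lambda^{-2})^j$. This proves the bound on $q(w)$, and shows that $q(w)=0$
if $m=0$ and $|w|\ge2$.

Telescoping gives
\begin{equation}\label{tele}
J(w)=\sum_{1\le i\le j\le|w|}q(w_i\cdots w_j).
\end{equation}
Applied to the word formed by the whole block, this reads $\Omega_b^{-1}=\sum_w\nu_{w,b}q(w)$.
Since $\sum_{|w|=r}\nu_{w,b}\le C$ for every $r$, dominated convergence gives \eqref{series}.
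The matrices $E_b^\top E_b/\ell$ and $E_b^\top\Gamma_bE_b/\ell$ are fixed linear combinations
of the $\nu_{w,b}$ with $|w|\le m+1$. This gives the statement on $\Ob$, and (H) follows. \qed

\subsection{Proof of Theorem \ref{sturm}}

Fix $u$ such that $\alpha=\alpha(u)$ is irrational, and consider the block containing $u$. It
has $(\lambda_k(u)+o(1))\ell$ ticks of asset $k$. Put $r_i=i+n_2f_2(t_i^1)$. The total number of
observations in $(0,t_i^1]$ is $\lfloor r_i\rfloor$, and $t_i^1$ is a common point exactly when
$r_i$ is an integer.

By the mean value theorem, $r_{i+1}-r_i\to1/\alpha$ uniformly in the block. For an integer
$j\ne0$, let $A_j$ be the average of $\exp(2\pi\sqrt{-1}\,jr_i)$ over the block. Shifting $i$ by
one gives $A_j=\exp(2\pi\sqrt{-1}\,j/\alpha)A_j+o(1)$, so $A_j\to0$. By Weyl's criterion, the
fractional parts $\{r_i\}$ become equidistributed. In particular, the proportion of common points
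vanishes. Also, for each fixed $j$,
\[
\lfloor r_{i+j}\rfloor-\lfloor r_i\rfloor=\lfloor\{r_i\}+j/\alpha\rfloor
\]
except for a vanishing proportion of indices $i$.

The limiting word frequencies are therefore those of the sequence with the letter $\{1\}$ at the
positions $\lfloor i/\alpha\rfloor$, $i\ge1$. That sequence has $\lfloor(j+1)\alpha\rfloor$ such
letters among its first $j$ positions. Its frequencies are $\pi_w(\alpha)$, by the
equidistribution of $\{j\alpha\}$. Bounded convergence gives $(\nu_{w,b})\to\lambda\pi_w(\alpha)$
in $L^1$.

For $|w|=r$ and $c_0=0$ we have
\[
\pi_w(\alpha)=\Big(1+\min_{0\le j\le r}(c_j-j\alpha)-\max_{0\le j\le r}(c_j-j\alpha)\Big)_+ .
\]
This function is $r$-Lipschitz, and it is affine between consecutive fractions with denominator at
most $r$. There are at most $r^2$ such intervals. At the midpoint of each, at most $r+1$ words have
positive frequency, since the word changes at most $r$ times as $\phi$ runs through $[0,1)$. So at
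most $r^2(r+1)$ words of length $r$ have $\pi_w\not\equiv0$. By \eqref{series}, the Lipschitz
constants of the terms of $\mathcal J$ are summable. We may thus take one-sided derivatives term by
term, and they agree at irrational points. \qed

\subsection{Proof of Theorem \ref{corner}}

Extending a word by one letter on either side, and summing over this letter, changes its count in a
block by at most one. So the limiting frequencies indeed define a stationary sequence. By
stationarity, \eqref{tele} and \eqref{series},
\[
\Omega^{-1}=\lim_{r\to\infty}r^{-1}\sum_{|w|=r}\nu_wJ(w).
\]
For a word without common points, $\Gamma_w$ is tridiagonal, with $1+\beta^2$ on the diagonal and
$-\beta$ next to it. If its first and last diagonal entries are replaced by $1$, the inverse becomes
$(\beta^{|i-j|}/(1-\beta^2))_{ij}$. By Lemma \ref{band}, this changes $J(w)$ by $O(1)$.

The $j$th row of $E_w$ is $(x+(z_j-\alpha)x')^\top$, where $x=(\alpha,1-\alpha)^\top$ and
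$x'=(1,-1)^\top$. Hence
\[
\frac{\Omega^{-1}}\lambda=\frac{xx^\top}{(1-\beta)^2}
+\frac{x'x'^\top}{1-\beta^2}\sum_{h\in\mathbb Z}\beta^{|h|}\Cov(z_0,z_h).
\]
Let $s_h=\Var(z_1+\dots+z_{|h|})$, with $s_0=0$. Then $2\Cov(z_0,z_h)=s_{h+1}-2s_h+s_{h-1}$.
Summation by parts turns the last sum into $(1-\beta)^2\sum_{h\ge1}\beta^{h-1}s_h$. Since
$(\mathbf 1,y)$ is the basis dual to $(x,x')$, inversion gives \eqref{D}.

An integer-valued variable with mean $h\alpha$ has variance at least $\{h\alpha\}(1-\{h\alpha\})$.
Equality holds if it takes only two adjacent values. This is the case for the grids of Theorem
\ref{sturm}, where $z_1+\dots+z_h$ has the law of $\lfloor h\alpha+\phi\rfloor$ with uniform $\phi$.
These grids therefore minimize $D$, and so they maximize $\Omega$ and $V(\Omega)$. For equidistant
grids $\lambda=1$, and \eqref{Valpha} follows from \eqref{V12} and $\det\Omega=(1-\beta)^2/D$.

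The function $\{h\alpha\}(1-\{h\alpha\})$ is $h$-Lipschitz. It is smooth except where $h\alpha$ is an
integer, and there its derivative jumps by $2h$. We may again take one-sided derivatives term by
term. Thus $D$ is differentiable at irrational points. At a reduced fraction with denominator $r$,
its derivative jumps by
\[
\frac{1-\beta}{1+\beta}\sum_{j\ge1}2jr\beta^{jr-1}>0 .
\]
The expression \eqref{Valpha} is smooth in $(\alpha,D)$, and its partial derivative in $D$ is
strictly negative. It therefore has a corner exactly where $D$ does. \qed

\end{document}
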